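# The Breakdown Point of Remove-then-Clip Aggregation on Weighted Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider decentralized learning with the remove-then-clip (RTC) aggregator of Yang and Ghaderi (2024). Their convergence theorem is stated for every weighted network whose Byzantine weight per neighborhood is $O(\gamma^2)$, where $\gamma$ is the spectral gap. We show that this theorem is false. We construct graphs with Metropolis weights, spectral gap at least $1/24$ and arbitrarily small Byzantine weight, on which RTC diverges geometrically when its removal budget equals that weight. The objectives are noiseless scalar quadratics, and the attack works for every step size up to $1/L$. The same graphs defeat the iterative outlier scissor.

We then determine the correct tolerance of RTC. It depends on a parameter $\kappa$ that measures the imbalance of the edge weights and never exceeds the number of workers. For $\gamma$ below and $\kappa$ above absolute constants, the worst-case breakdown point is $\Theta(\gamma/\log\kappa)$. The convergence half holds for smooth non-convex objectives with uniformly bounded noise and heterogeneity. It also shows that equal edge weights, or a doubled removal budget, give a tolerance of order $\gamma$.

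## Introduction

Decentralized training lets workers fit a shared model by exchanging parameters with their neighbors. Some of those neighbors may be *Byzantine*, sending arbitrary values, so each worker has to replace its weighted average by a robust aggregator. The first question about such an aggregator is its breakdown point: how much Byzantine weight can a neighborhood contain before training fails?

Yang and Ghaderi (2024) proposed the RTC aggregator. A worker discards its most distant neighbors until a weight budget runs out, and then clips the survivors at a radius computed from their distances. The method is designed for general mixing weights, which arise whenever workers of different degrees choose their weights locally.

Let $\delta_{\max}$ be the largest Byzantine weight in a benign neighborhood, $\gamma$ the spectral gap among benign workers, and $\zeta$ the heterogeneity. Theorem 1 of Yang and Ghaderi asserts that, if $\delta_{\max}=O(\gamma^2)$, decentralized stochastic gradient descent (DSGD) with RTC reaches squared gradient norm $O(\delta_{\max}\zeta^2/\gamma^2)$. Other aggregators have since been shown to tolerate $\delta_{\max}$ of order $\gamma$ (Gaucher, Dieuleveut, and Hendrikx 2025), so one might expect the condition for RTC to improve in the same way.

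In this paper, we show that no condition on $\delta_{\max}$ and $\gamma$ alone suffices when $\gamma\le1/24$, and we identify the missing parameter. The obstacle is a distant benign neighbor of very small weight. Removing it uses a tiny part of the budget, after which a heavy Byzantine neighbor no longer fits. Our contributions are as follows.

- We disprove Theorem 1 of Yang and Ghaderi (2024) on graphs with Metropolis weights, where each benign worker has at most one Byzantine neighbor (Theorem 1). The example also applies to the iterative outlier scissor (IOS) of Wu, Chen, and Ling (2023).
- We prove that the breakdown point of RTC is $\Theta(\gamma/\log\kappa)$, for $\gamma$ below and $\kappa$ above absolute constants (Theorems 2 and 3, Corollary 1). The same results quantify how far the budget must exceed $\delta_{\max}$ to make RTC safe for all weights.
- We show that the logarithm also affects accuracy below the breakdown point. With $R$ benign workers, $R$ large and $\gamma$ small, the limiting error can be $\Omega\big((\delta_{\max}\zeta\log R/\gamma)^2\big)$ (Theorem 4). This matches our upper bound when $R\ge\gamma/\delta_{\max}$.

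## Related Work

With a trusted server, robust aggregation is well understood. Karimireddy, He, and Jaggi (2021) combine clipping with local momentum, and Karimireddy, He, and Jaggi (2022) prove matching error bounds under mean-square heterogeneity. The observation that an attacker can hide within the spread of benign values goes back to El Mhamdi, Guerraoui, and Rouault (2018) and Baruch, Baruch, and Goldberg (2019).

In the decentralized setting, He, Karimireddy, and Jaggi (2022) prove convergence under $\delta_{\max}=O(\gamma^2)$, using a clipping radius that depends on the unknown benign set. RTC was introduced to avoid that dependence. Wu, Chen, and Ling (2023) analyze aggregators whose error is bounded by the largest benign distance. Their condition deteriorates as $1/\sqrt R$.

The closest work is that of Gaucher, Dieuleveut, and Hendrikx (2025). In terms of the algebraic connectivity $\mu_2\ge\gamma$ of the benign subgraph, they give a clipping rule that is robust when $4\delta_{\max}<\mu_2$, and a rule based on fractional removal that is robust when $8\delta_{\max}<\mu_2$. They also show that $2\delta_{\max}<\mu_2$ is necessary in the worst case for their notion of robustness.

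Applied to RTC through our Lemma 2, these two frameworks give tolerances of order $\gamma/\sqrt R$ and $\gamma/\kappa_0$, where $\kappa_0$ is a ratio of edge weights. We replace both denominators by $\log\min\{R,\kappa_0\}$ and show that this loss is real. Thus RTC is worse than the rules of Gaucher et al. by an unbounded factor.

Our attack cancels the pull of benign neighbors, as the Dissensus attack of He, Karimireddy, and Jaggi (2022) does. What is new is the family of networks on which an arbitrarily small weight can do so. Passing from a spectral gap to an $\ell_p$ inequality with logarithmic $p$ is a standard idea in metric geometry (Matoušek 1997). Our treatment of momentum follows Karimireddy, He, and Jaggi (2021).

## Problem Formulation

### Network Model

The workers form an undirected graph and are split into a benign set $\mathcal R$, of size $R\ge2$, and a Byzantine set $\mathcal B$. Worker $i$ has neighbor set $\mathcal N_i$.

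**Assumption 1.** *The matrix $W=[w_{ij}]$ is symmetric and doubly stochastic, with $w_{ij}>0$ exactly when $j\in\mathcal N_i\cup\{i\}$. The benign subgraph is connected. The set $\mathcal B$ is fixed. Its members see all past and present states and may send any value to each neighbor.*

Let $\delta_{\max}=\max_{i\in\mathcal R}\sum_{j\in\mathcal B}w_{ij}$. Let $\widetilde W$ be the restriction of $W$ to $\mathcal R$, with each worker's Byzantine weight added to its diagonal entry. The network has *gap at least $\gamma$* if
$$\big\|\widetilde W-\tfrac1R\mathbf 1\mathbf 1^\top\big\|_2\le1-\gamma .$$
The *Metropolis weights* of a graph with degrees $d_i$ are $w_{ij}=1/(1+\max\{d_i,d_j\})$ on its edges.

RTC takes a budget $\delta>0$ with $\delta\ge\delta_{\max}$. Yang and Ghaderi (2024) analyze the choice $\delta=\delta_{\max}$.

**Definition 1.** *Let $w_{\mathcal R}$ be the smallest weight of an edge between benign workers. Let $w_{\mathcal B}$ be the largest weight of an edge between a benign and a Byzantine worker, or $0$ if there is none. The imbalance $\kappa$ is given by*
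$$\kappa_0=1+\frac{w_{\mathcal B}}{\max\{w_{\mathcal R},\ \delta-\delta_{\max}\}},\qquad \kappa=\min\{R,\kappa_0\}.\tag{1}$$

In particular, $\kappa\le2$ if all edges have the same weight, or if $\delta\ge2\delta_{\max}$.

### Byzantine-Robust Decentralized Learning

The benign workers minimize $f=\frac1R\sum_{i\in\mathcal R}f_i$ over $\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean norm and use a bar for averages over $\mathcal R$. The letters $c$ and $C$ denote positive absolute constants.

**Assumption 2.** *Each $f_i$ is $L$-smooth, $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$ for all $i$ and $x$, and $\Delta=f(0)-\inf f$ is finite. Given the past, the stochastic gradients $g_i^t$ are independent across workers, have mean $\nabla f_i(x_i^t)$, and lie within distance $\sigma$ of that mean.*

This is the setting of Yang and Ghaderi (2024), with the finiteness of $\Delta$ and the sampling conditions made explicit.

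### Preliminary: DSGD with RTC

Starting from $x_i^0=m_i^0=0$, each benign worker computes
$$m_i^{t+1}=(1-\alpha)m_i^t+\alpha g_i^t,\qquad x_i^{t+1/2}=x_i^t-\eta m_i^{t+1}.\tag{2}$$
It then exchanges $x_i^{t+1/2}$ with its neighbors and aggregates to obtain $x_i^{t+1}$.

Suppose worker $i$ holds $x_i$ and receives $x_j$, and put $z_j=x_j-x_i$. RTC lists the neighbors by decreasing $\|z_j\|$, with ties broken arbitrarily. It removes the longest prefix of total weight at most $\delta$. With $S_i$ the set of survivors, it returns
$$x_i+\sum_{j\in S_i}w_{ij}\min\Big\{1,\frac{\tau_i}{\|z_j\|}\Big\}z_j,\qquad \tau_i^2=\frac1\delta\sum_{j\in S_i}w_{ij}\|z_j\|^2,\tag{3}$$
where terms with $z_j=0$ are zero.

We fix two points of interpretation. Clipping means projection onto a ball, as in the text of Yang and Ghaderi (2024), so we treat the squared norm in their equation (11) as a misprint. Their radius also contains an expectation, where we use the observed distances. All our counterexamples are deterministic, so there the two radii coincide.

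Two facts follow directly from the formula for $\tau_i$.

- **(F1)** A survivor has $\tau_i\ge\sqrt{w_{ij}/\delta}\,\|z_j\|$. In particular, it is not clipped if $w_{ij}\ge\delta$.
- **(F2)** The clipped survivors have total weight at most $\delta$.

We also consider IOS with one discard. It computes the weighted average of all values in the neighborhood, discards the neighbor farthest from that average, and returns the renormalized weighted average of the rest.

**Definition 2.** *An aggregator breaks down on a network if, for all $L,\zeta>0$, there are scalar strongly convex quadratics satisfying Assumption 2 with $\sigma=0$ and the following property. For every $\eta\in(0,1/L]$ and $\alpha\in(0,1]$, some attack makes $|f'(\bar x^t)|\to\infty$.*

## Proposed Construction: Shielded Networks

The attack keeps the benign models close to a growing multiple of a fixed profile $v$. The profile varies slowly along heavy edges, so the benign pull toward consensus is weak. Each attacked worker also has a light edge to a worker whose profile value is very different. That neighbor is removed first and shields the Byzantine message. Workers at positive levels, defined next, relay the extreme values of the profile to the places where they are needed.

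**Definition 3.** *Let $0<\delta_{\max}\le\delta\le1/16$, let $K\ge0$ be an integer, and put $r=\delta_{\max}/(10^4(K+1))$. A network is shielded if each benign worker $i$ has a value $v_i\in[1,2]$, a level $h_i\in\{0,\dots,K\}$, and a partition of its benign neighbors into main and light ones, such that:*

- ***(S1)*** *The light neighbors of $i$ have total weight at most $r$.*
- ***(S2)*** *If $h_i=0$, then $i$ has exactly one Byzantine neighbor, of weight $\delta_{\max}$. Every main neighbor has $w_{ij}\ge\delta$ and $|v_j-v_i|\le1/10$, and $\sum_{j\text{ main}}w_{ij}|v_j-v_i|\le\delta_{\max}/16$. Every light neighbor has $w_{ij}>\delta-\delta_{\max}$, and at least one has $|v_j-v_i|\ge1/2$.*
- ***(S3)*** *If $h_i\ge1$, then $i$ has no Byzantine neighbor. Its main neighbors have total weight at least $1/4$, and each has $h_j=h_i-1$, $v_j=v_i$ and $w_{ij}\le\delta$.*

An edge may be main for one endpoint and light for the other. On a shielded network we use the objectives
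$$f_i(x)=\frac\mu2x^2-\zeta v_ix,\qquad\mu=rL,\tag{4}$$
which satisfy Assumption 2 with $\sigma=0$.

---

**Algorithm 1: Attack on a shielded network**

1. Set $a_0=0$.
2. In round $t$, let $y=x^{t+1/2}$ and set $a_{t+1}=(1+r)\big(a_t+\eta\zeta(1-(1-\alpha)^{t+1})\big)$.
3. Send to each worker $i$ of level $0$ the value $y_i+\big(a_{t+1}v_i-(\widetilde Wy)_i\big)/\delta_{\max}$.

---

The message in step 3 makes the plain weighted average at worker $i$ equal to $a_{t+1}v_i$.

**Remark 1.** *Our analysis of this attack uses only two properties of the removal phase. The removed set has weight at most $\delta$, and it contains a farthest neighbor whenever each farthest neighbor fits in the budget. Hence the attack still succeeds if the filter skips a neighbor that does not fit and continues down the list. It also succeeds if clipping is omitted.*

## Analysis of DSGD-RTC

We first describe the effect of the attack and exhibit shielded networks. We then give a matching convergence theorem. All proofs are in the Appendix.

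### Divergence Above the Threshold

**Lemma 1.** *Run (2) with RTC or IOS on a shielded network, with objectives (4), $\eta\in(0,1/L]$ and $\alpha\in(0,1]$. Under Algorithm 1:*

*(a) $f'(\bar x^t)\ge\frac12\mu\eta\alpha\zeta(1+r)^t-2\zeta$ for all $t\ge1$;*

*(b) $|f'(\bar x^t)|\ge\zeta/3$ for all but at most $2/r$ values of $t$.*

**Theorem 1.** *For every even $k\ge20$, there is a graph whose Metropolis weights satisfy Assumption 1, have gap at least $1/24$, and form a shielded network with $\delta=\delta_{\max}=1/(k+5)$. Both RTC and IOS break down on it.*

For large $k$, this network meets the condition $\delta_{\max}=O(\gamma^2)$ with any prescribed constant. It therefore contradicts Theorem 1 of Yang and Ghaderi (2024).

Tuning the parameters to the horizon $T$ does not help. If $\eta$ and $\alpha$ decay polynomially in $T$, the average squared gradient still tends to infinity by Lemma 1(a). For arbitrary choices, it is at least $(1-o(1))\zeta^2/9$ by Lemma 1(b), whereas the claimed limit is $O(\zeta^2/k)$.

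With freely chosen weights, we obtain the following quantitative form.

**Theorem 2.** *There are absolute constants $\gamma_0,C>0$ such that the following holds. Let $0<\delta\le\gamma\le\gamma_0$ and $b\in[(1-e^{-C\gamma/\delta})\delta,\ \delta]$. Then there is a shielded network satisfying Assumption 1 with gap at least $\gamma$, $\delta_{\max}=b$, and $R,\kappa_0\le e^{C\gamma/\delta}$. RTC with budget $\delta$ breaks down on it.*

### Convergence Below the Threshold

For benign inputs $x=(x_i)_{i\in\mathcal R}$ and arbitrary Byzantine messages, let $x^+$ be the outputs of RTC, and let $e=x^+-\widetilde Wx$.

**Lemma 2.** *Under Assumption 1, $\|e_i\|\le3\delta\max_{j\in\mathcal R\cap\mathcal N_i}\|x_j-x_i\|$. Moreover, for every $p\ge1$ and $y\in\mathbb R^d$,*
$$\|e_i\|\le3\delta\Big[\|x_i-y\|+\Big(\frac{\kappa_0}\delta\sum_{j\in\mathcal R}\widetilde w_{ij}\|x_j-y\|^p\Big)^{1/p}\Big].\tag{5}$$

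For deterministic inputs, the first bound implies Lemma 1 of Yang and Ghaderi (2024). Their local estimate thus holds throughout our counterexamples, but it does not imply global stability. To get stability, we measure disagreement by a higher moment. Define
$$p=\log_2\Big(4+\frac{\kappa\gamma}\delta\Big),\qquad\varepsilon=\frac{p\delta}\gamma,\qquad q=\frac\gamma{2p},\qquad\Phi(x)=\Big(\frac1{R^2}\sum_{i,l\in\mathcal R}\|x_i-x_l\|^p\Big)^{1/p}.$$

**Lemma 3.** *Suppose Assumption 1 holds, the gap is at least $\gamma$, and $\varepsilon\le1/72$. Then*
$$\Phi(x^+)\le(1-q)\Phi(x),\qquad\|\bar x^+-\bar x\|^2\le1296\,q\varepsilon^2\big(\Phi(x)^2-\Phi(x^+)^2\big).$$

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, the gap is at least $\gamma$, and $\varepsilon\le1/72$. Let $0<\eta\le\gamma/(4pL)$ and $\alpha=4\eta L$. Then, under every attack, DSGD-RTC satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x^t)\|^2\le C\Big[\varepsilon^2\zeta^2+\frac\Delta{\eta T}+\eta L\sigma^2\Big(p\varepsilon^2+\frac1R\Big)+\frac{p^2\eta^2L^2}{\gamma^2}\big(\zeta^2+p\eta L\sigma^2\big)\Big].\tag{6}$$

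With $\eta$ proportional to $T^{-1/2}$, only the first term remains as $T\to\infty$.

Let $\delta^*(\gamma,\kappa)$ be the infimum of the budgets $\delta$ for which RTC breaks down on some network satisfying Assumption 1, with gap at least $\gamma$, imbalance at most $\kappa$ and $\delta_{\max}\le\delta$.

**Corollary 1.** *For $\gamma\le\gamma_0$ and $\kappa$ larger than an absolute constant,*
$$\frac{c\,\gamma}{\log\kappa}\le\delta^*(\gamma,\kappa)\le\frac{C\gamma}{\log\kappa}.$$
*The same bounds hold over all networks with at most $\kappa$ benign workers. In addition, if $\delta\le c\gamma$ and $\delta-\delta_{\max}\ge e^{-c\gamma/\delta}\delta$, then Theorem 3 applies whatever the weights are.*

By Theorem 2, a relative slack of $e^{-C\gamma/\delta}$ in the budget is not enough, so the exponent has the right order.

The results also show that adding benign links can destroy robustness. If we delete the light edges from the network of Theorem 2, the gap is still at least $\gamma$ and $\kappa\le2$. Theorem 3 then applies for all $\delta\le c\gamma$.

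**Theorem 4.** *Let $0<\delta<\gamma\le\gamma_0$, let $R\ge2^{12}$ be even, and let $L,\zeta>0$. There is an instance satisfying Assumptions 1 and 2, with $R$ benign workers, gap at least $\gamma$, $\delta_{\max}=\delta$ and $\sigma=0$, on which the following holds. For every $\eta\in(0,1/L]$ and $\alpha\in(0,1]$, some attack on DSGD-RTC gives*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\|\nabla f(\bar x^t)\|^2\ge c\Big(\frac{\delta\zeta\log R}\gamma\Big)^2.$$

If $R\ge\gamma/\delta$, then $p=O(\log R)$. In that range, Theorem 4 matches the first term of (6).

## Conclusion

The tolerance of RTC is not determined by the spectral gap alone. In the range covered by Corollary 1, it is $\Theta(\gamma/\log\kappa)$, and it can be arbitrarily small under Metropolis weights at a constant gap.

Our lower bounds concern RTC and related filters, not all algorithms. The counterexamples have size exponential in $\gamma/\delta$ or larger, which Theorem 3 shows to be necessary. They do not apply to the equal weights used in the experiments of Yang and Ghaderi (2024), and doubling the budget removes the dependence on the weights. The leading constant in Corollary 1 remains open.

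## Appendix

Besides the Riesz–Thorin interpolation theorem, we use two published results.

- **Expanders** (Friedman 2008; Bordenave 2020). Fix $k\ge3$ and $\beta>0$. For all large $N$ with $kN$ even, there is a simple $k$-regular graph on $N$ vertices whose nontrivial adjacency eigenvalues have modulus at most $2\sqrt{k-1}+\beta$.
- **Martingales** (Pinelis 1994, Theorem 3.5). Let $M$ be a Hilbert-space martingale starting at $0$, whose increments are bounded in norm by constants $b_s$. Then $\Pr(\|M_t\|\ge u)\le2\exp\big(-u^2/(2\sum_sb_s^2)\big)$.

### One Shielded Step

**Lemma 4.** *Let $a>0$ and $\lambda\le\min\{\delta,10^{-3}\}$. Suppose the neighbors of worker $i$ are one Byzantine neighbor of weight $\delta_{\max}$, main neighbors of weight at least $\delta$ each, and light neighbors of weight more than $\delta-\delta_{\max}$ each and at most $\lambda$ in total. Suppose the scalar values $y_j$ that it receives satisfy:*

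- *$|y_j-y_i|\le a/8$ for the main and Byzantine neighbors;*
- *$|y_j-y_i|\le2a$ for all light neighbors, and $|y_j-y_i|\ge0.4a$ for at least one.*

*Then both RTC and IOS return a value within $3\lambda a$ of the plain average $y^\circ=\sum_jw_{ij}y_j$.*

*Proof.* Every farthest neighbor is light, so RTC removes a light neighbor. The remaining budget is less than $\delta_{\max}$, so the main and Byzantine neighbors all survive. By (F1), the main neighbors are not clipped. Also by (F1), the Byzantine coefficient is at least $\delta_{\max}^2/\delta$, so it falls short of $\delta_{\max}$ by at most $\delta-\delta_{\max}\le\lambda$. The output therefore differs from $y^\circ$ by at most $2\lambda a+\lambda a/8$.

For IOS, we have $|y^\circ-y_i|\le a/8+2\lambda a\le0.127a$. The main and Byzantine values are within $0.252a$ of $y^\circ$, while some light value is at least $0.273a$ away. Hence IOS discards a light neighbor $j$. Its output differs from $y^\circ$ by $\frac{w_{ij}}{1-w_{ij}}|y^\circ-y_j|\le3\lambda a$. ∎

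### Proof of Lemma 1

We show by induction that
$$|x_i^t-a_tv_i|\le100(h_i+1)\,r\,a_t\qquad(i\in\mathcal R).\tag{7}$$
This holds at $t=0$. Assume it holds up to time $t$. Put
$$\zeta_t=\zeta\big(1-(1-\alpha)^{t+1}\big),\qquad a=a_t+\eta\zeta_t>0,\qquad\hat x_i^t=\alpha\sum_{s\le t}(1-\alpha)^{t-s}x_i^s .$$
Then $m_i^{t+1}=\mu\hat x_i^t-\zeta_tv_i$ and $a_{t+1}=(1+r)a$. The sequence $a_s$ is increasing, so (7) gives $|\hat x_i^t|\le3a$. Since $\eta\mu\le r$, the values $y=x^{t+1/2}$ satisfy
$$|y_i-av_i|\le\big(100(h_i+1)+3\big)ra\le\delta_{\max}a/90.\tag{8}$$

*Level $0$.* By (S1), (S2) and (8),
$$\big|a_{t+1}v_i-(\widetilde Wy)_i\big|\le2ra+\Big(\frac{\delta_{\max}}{16}+r\Big)a+\frac{\delta_{\max}a}{90}\le\frac{\delta_{\max}a}8 .$$
So the Byzantine message is within $a/8$ of $y_i$. By (8), each benign difference $y_j-y_i$ is within $a/45$ of $a(v_j-v_i)$. The hypotheses of Lemma 4 therefore hold with $\lambda=r$. The plain average is $a_{t+1}v_i$, so $|x_i^{t+1}-a_{t+1}v_i|\le3ra$.

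*Level $h\ge1$.* For both rules, the output is a convex combination of $y_i$ and its neighbors' values. The main neighbors have total coefficient at least $1/4-2\delta\ge1/8$. For RTC this follows from (F2), and for IOS it holds because the discarded neighbor has weight at most $\delta$. The light neighbors have total coefficient at most $2r$, and their values are within $2a$ of $av_i$.

For a main neighbor, the first bound in (8) is smaller by $100ra$ than the bound for $i$. Hence
$$|x_i^{t+1}-av_i|\le\big(100(h+1)+3-12.5+4\big)ra .$$
Adding $|a_{t+1}v_i-av_i|\le2ra$ proves (7) at time $t+1$.

*Conclusion.* By (7), $|\bar x^t-a_t\bar v|\le a_t/100$, where $\bar v\in[1,2]$. Also $f'(x)=\mu x-\zeta\bar v$, and $a_t\ge\eta\alpha\zeta(1+r)^t$ for $t\ge1$. This gives (a).

For (b), we have $|f'(\bar x^t)|\ge|\mu a_t-\zeta|-\mu a_t/100$. This is at least $\zeta/3$ unless $\zeta/2<\mu a_t<2\zeta$. Since $a_{t+1}\ge(1+r)a_t$, the exception occurs at most $1+\ln4/\ln(1+r)\le2/r$ times. ∎

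### Proof of Theorem 1

Put $\delta=1/(k+5)$ and $H=16/\delta$. For an integer $K\ge2$, put
$$A=3\cdot10^4(K+1)(k+5)=3/r .$$
Since $A$ is linear in $K$, we can fix $K$ with $2^{K-1}\ge A(k^H+1)$. Let $N$ be large and sufficiently divisible.

*The core.* Take a $k$-regular graph on $N$ benign workers whose nontrivial eigenvalues have modulus at most $k/2$. It exists because $2\sqrt{k-1}<k/2$. These workers have level $0$. Split them into groups of $k+4$, and join each group to its own Byzantine worker.

Choose a set $S^1$ of $M=AN/2^{K-1}$ core workers. Using distances in the core graph, set
$$v_i=1+\min\{\operatorname{dist}(i,S^1),H\}/H .$$
At most $Mk^H\le N-M$ core workers have $v_i<2$. We can therefore choose a set $S^2$ of $M$ core workers with $v_i=2$.

*The relays.* For each $\ell\in\{1,2\}$, put $V_0=S^\ell$ and add new benign layers $V_1,\dots,V_K$, with $|V_h|=2^{h-1}M/A^h$. Workers in $V_h$ have level $h$ and value $\ell$. Add edges so that:

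- each worker in $V_h$, $h\ge1$, has $A^h$ *parents* in $V_{h-1}$;
- each worker in $V_0$ has one child, and each worker in $V_h$, $1\le h<K$, has $2A^h$ children;
- each worker in $V_K$ has $A^{K-1}$ core neighbors, and each core worker has one neighbor in $V_K$.

The counts are consistent: there are $2^{h-1}M$ edges between $V_{h-1}$ and $V_h$, and $2^{K-1}M/A=N$ edges between $V_K$ and the core. Each of these edge sets can be realized as a disjoint union of complete bipartite graphs.

*The weights.* Core workers have degree $k+3$ or $k+4$, and Byzantine workers have degree $k+4$. So every Byzantine edge has weight exactly $\delta$, and every core edge has weight at least $\delta$. A worker in $V_h$, $h\ge1$, has degree between $A^h$ and $3A^h$. Its edges to workers of lower level therefore have weights in $[1/(4A^h),\,1/A^h]$.

Let the main neighbors of a core worker be its core neighbors, and those of a relay worker be its parents. A core worker has at most three light edges, each of weight at most $1/A$. A relay worker has light weight at most $2/A$. This gives (S1).

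Along a core edge, $v$ changes by at most $1/H=\delta/16$. Each core worker has light neighbors of both values $1$ and $2$. This gives (S2). The parents of a relay worker have total weight at least $1/4$, and each has weight at most $1/A\le\delta$. This gives (S3).

*The gap.* For $\phi\in\mathbb R^{\mathcal R}$, let $\mathcal E^\pm(\phi)=\sum_{\{i,j\}}w_{ij}(\phi_i\pm\phi_j)^2$, where the sum runs over benign edges. Then
$$\phi^\top(I-\widetilde W)\phi=\mathcal E^-(\phi),\qquad\phi^\top(I+\widetilde W)\phi\ge\mathcal E^+(\phi).$$
For the minus sign, shift $\phi$ to have mean zero on the core. For the plus sign, leave it unchanged.

Let $P$ and $F$ be the sums of $\phi_i^2$ over the core and over all relay workers. Core edges have weight at least $1/(2k)$, so the eigenvalue bound gives $P\le4\mathcal E^\pm(\phi)$.

For $i\in V_h$, average the inequality $\phi_i^2\le2(\phi_i\pm\phi_j)^2+2\phi_j^2$ over the parents $j$ of $i$. Each parent has at most $2A^{h-1}$ children, so
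$$\sum_{i\in V_h}\phi_i^2\le8\sum_{i\in V_h,\ j\in V_{h-1}}w_{ij}(\phi_i\pm\phi_j)^2+\frac4A\sum_{j\in V_{h-1}}\phi_j^2 .$$
Summing over $h$ and both relays gives $F\le8\mathcal E^\pm(\phi)+(F+P)/2$. Hence $P+F\le24\,\mathcal E^\pm(\phi)$.

Shifting a vector orthogonal to $\mathbf 1$ can only increase its norm. So all nontrivial eigenvalues of $\widetilde W$ lie in $[-23/24,\,23/24]$. Lemma 1(a) completes the proof. ∎

### Proof of Theorem 2

There is an absolute constant $c_0\in(0,1]$ such that, for every even $R\ge4$, some simple $3$-regular graph on $R$ vertices has Laplacian gap at least $c_0$. For large $R$ this is the expander theorem, and for the finitely many other values any connected $3$-regular graph will do. The diameter $H$ of such a graph satisfies $H\ge\log_2(R/3)$.

Put $\gamma_0=c_0/16$ and $s=\gamma/c_0$, so that $\delta\le s\le1/16$. For $H\ge10$ and a weight $w\le\delta/(10^4R)$, define a network $\mathcal G(R,w)$ as follows.

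- Give each edge of the $3$-regular graph weight $s$. These are the main edges.
- Choose vertices $o,o'$ at distance $H$, and put $v_i=1+\operatorname{dist}(i,o)/H$.
- Join $i$ to $o$ if $v_i\ge3/2$, and to $o'$ otherwise. These are the light edges, each of weight $w$. None of them is a main edge, because $v$ changes by at least $1/2$ along them.
- Give each benign worker one Byzantine neighbor of weight $b$. Each Byzantine worker serves at most $\lfloor1/(2b)\rfloor$ benign workers.
- Put the remaining weight on the diagonal.

All diagonal entries are at least $1/2$, so $\widetilde W$ is positive semidefinite. The matrix $I-\widetilde W$ dominates $s$ times the Laplacian of the $3$-regular graph. Hence the gap is at least $sc_0=\gamma$, with or without the light edges.

Now take $R=2^{\lceil96s/\delta\rceil+2}$ and $w=\delta/(2\cdot10^4R)$. Choose the absolute constant $C$ so that $e^{C\gamma/\delta}>1+2\cdot10^4R$. Then $R,\kappa_0\le e^{C\gamma/\delta}$, $\delta-b<w$, and $b\ge\delta/2$.

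Take $K=0$. Each worker has light weight at most $Rw\le b/10^4=r$, which is (S1). Since $H\ge96s/\delta\ge96$, we have $|v_j-v_i|\le1/10$ on main edges, and
$$\sum_{j\text{ main}}w_{ij}|v_j-v_i|\le\frac{3s}H\le\frac\delta{32}\le\frac b{16}.$$
This gives (S2), and (S3) is vacuous. Lemma 1(a) completes the proof. ∎

### Proof of Lemma 2

Write $Q=\sum_{j\in\mathcal R}\widetilde w_{ij}\|x_j-y\|^p$, and let $w(\cdot)$ denote total weight at worker $i$. The error $e_i$ has a benign part and a Byzantine part.

By (F2), the benign neighbors that are removed or clipped form a set $D$ with $w(D)\le2\delta$. By Hölder's inequality, the benign part has norm at most
$$\sum_{j\in D}w_{ij}\|z_j\|\le2\delta\big[\|x_i-y\|+(Q/\delta)^{1/p}\big].$$
The left side is also at most $2\delta$ times the largest benign distance.

Let $\beta\le\delta$ be the weight of the surviving Byzantine neighbors, and assume $\beta>0$. Let $l$ be the first of them in the sorted list, and let $P$ be the set of benign neighbors before $l$. The Byzantine part has norm at most $\beta\|z_l\|$.

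The prefix ending at $l$ has weight more than $\delta$. Its Byzantine members other than $l$ were removed, so their weight is at most $\delta_{\max}-\beta$. Therefore
$$w(P)>(\delta-\delta_{\max})+(\beta-w_{il}).$$
Both brackets are nonnegative. So $P$ is nonempty, $w(P)\ge\max\{w_{\mathcal R},\delta-\delta_{\max}\}$, and
$$\beta\le w(P)+w_{\mathcal B}\le\kappa_0\,w(P).$$

Every $j\in P$ has $\|z_j\|\ge\|z_l\|$, which gives the first claim. Some $j\in P$ has $\|x_j-y\|^p\le Q/w(P)\le\kappa_0Q/\beta$. Hence
$$\beta\|z_l\|\le\beta\|x_i-y\|+\beta^{1-1/p}(\kappa_0Q)^{1/p}\le\delta\big[\|x_i-y\|+(\kappa_0Q/\delta)^{1/p}\big].$$
Adding the two parts proves (5). ∎

### Proof of Lemma 3

Write $\|x\|_{(p)}=(\frac1R\sum_i\|x_i\|^p)^{1/p}$. The function $\Phi$ is a seminorm, and
$$\|x-\bar x\|_{(p)}\le\Phi(x)\le2\|x\|_{(p)} .$$
If $\Phi(x)=0$, then $e=0$ by Lemma 2 and there is nothing to prove. Otherwise put $y=\widetilde Wx$, and define $\theta$ by $\Phi(y)^p=(1-\theta)\Phi(x)^p$.

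*Step 1: $\theta\ge\gamma$.* Consider the linear map $F\mapsto\frac12\widetilde W(F-F^\top)\widetilde W$ on $R\times R$ matrices, with entrywise norms. Its $\ell_\infty$ operator norm is at most $1$. Its $\ell_2$ operator norm is at most $1-\gamma$. Indeed, antisymmetric matrices are orthogonal to $\mathbf 1\mathbf 1^\top$, and all other eigenvalues of $\widetilde W\otimes\widetilde W$ have modulus at most $1-\gamma$.

By the Riesz–Thorin theorem, the $\ell_p$ operator norm is at most $(1-\gamma)^{2/p}$. Apply this to $F_{il}=\langle g,x_i-x_l\rangle$, take $p$-th powers, and average over a standard Gaussian vector $g$. This gives $\Phi(y)^p\le(1-\gamma)^2\Phi(x)^p$, so $\theta\ge\gamma$.

*Step 2: $\theta$ controls the local spread.* For $p\ge2$, the parallelogram law and convexity give Clarkson's inequality,
$$\Big\|\frac{a+b}2\Big\|^p+\Big\|\frac{a-b}2\Big\|^p\le\frac{\|a\|^p+\|b\|^p}2 .$$
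Take $a=Z$ and $b=\mathbb EZ$ for a random vector $Z$, and apply Jensen's inequality to the first term. We obtain
$$\mathbb E\|Z-\mathbb EZ\|^p\le2^{p-1}\big(\mathbb E\|Z\|^p-\|\mathbb EZ\|^p\big).$$

Let $Z=x_J-x_{J'}$, where $J$ and $J'$ are drawn independently from rows $i$ and $l$ of $\widetilde W$. By Jensen's inequality in $J'$, the left side is at least $Q_i=\sum_j\widetilde w_{ij}\|x_j-y_i\|^p$. Averaging over $i$ and $l$, and using double stochasticity, gives
$$\frac1R\sum_iQ_i\le2^{p-1}\theta\,\Phi(x)^p.\tag{9}$$

*Step 3: the aggregation error.* We claim that
$$\|e\|_{(p)}\le18\,\delta\sqrt{\theta/\gamma}\;\Phi(x).\tag{10}$$
Suppose $\kappa=\kappa_0$. We have $\|x-y\|_{(p)}\le\|x-\bar x\|_{(p)}+\|y-\bar x\|_{(p)}\le2\Phi(x)$. Applying (5) with center $y_i$, and then (9), gives
$$\|e\|_{(p)}\le6\delta\big[1+(\kappa\theta/\delta)^{1/p}\big]\Phi(x).$$
By the choice of $p$, $(\kappa\theta/\delta)^{1/p}\le2(\theta/\gamma)^{1/p}\le2\sqrt{\theta/\gamma}$. This proves (10).

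Suppose instead $\kappa=R$. Since $\delta\le\gamma$, we have $R^{1/p}\le2$, so every benign distance is at most $2R^{1/p}\Phi(x)\le4\Phi(x)$. The first bound of Lemma 2 then gives (10).

*Step 4.* Since $\sqrt{\theta/\gamma}\le\theta/\gamma$ and $36\varepsilon\le1/2$,
$$\Phi(x^+)\le\Phi(y)+2\|e\|_{(p)}\le\Big(1-\frac\theta p+\frac{36\delta\theta}\gamma\Big)\Phi(x)\le\Big(1-\frac\theta{2p}\Big)\Phi(x).$$
This gives the first claim. It also gives $\theta\,\Phi(x)^2\le2p\big(\Phi(x)^2-\Phi(x^+)^2\big)$. The second claim now follows from (10), because $\|\bar x^+-\bar x\|=\|\bar e\|\le\|e\|_{(p)}$ and $p\delta^2/\gamma=2q\varepsilon^2$. ∎

### Proof of Theorem 3

Put $X_t=\Phi(x^t)$, $M_t=\Phi(m^{t+1})$ and $V^2=\zeta^2+p\alpha\sigma^2$. The hypotheses give $\eta L\le q/2\le1/8$ and $\alpha\le1/2$.

*Disagreement.* Let $\xi_i^t=g_i^t-\nabla f_i(x_i^t)$ and $\nu_i^t=\alpha\sum_{s\le t}(1-\alpha)^{t-s}\xi_i^s$. For fixed $t$, this is a sum of martingale differences whose squared bounds add up to at most $\alpha\sigma^2$. Integrating the tail bound of Pinelis gives $(\mathbb E\|\nu_i^t\|^p)^{1/p}\le C\sqrt{p\alpha}\,\sigma$. Hence
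$$\mathbb E\,\Phi(\nu^t)^2\le\big(\mathbb E\,\Phi(\nu^t)^p\big)^{2/p}\le Cp\alpha\sigma^2 .$$

Assumption 2 gives $\Phi\big((\nabla f_i(x_i^s))_i\big)\le LX_s+2\zeta$. So, for an absolute constant $C_1$,
$$\|M_t\|_{L^2}\le L\max_{s\le t}\|X_s\|_{L^2}+C_1V .$$
By Lemma 3, $X_{t+1}\le(1-q)(X_t+\eta M_t)$. Since $X_0=0$ and $\eta L\le q/2$, induction gives
$$\|X_t\|_{L^2}\le2C_1\eta V/q,\qquad\|M_t\|_{L^2}\le2C_1V.\tag{11}$$

*Bias.* For a random sequence $a$, write $[a]=(\sum_{t<T}\mathbb E\|a^t\|^2)^{1/2}$. Let $b^t=(\bar x^{t+1}-\bar x^{t+1/2})/\eta$. Since $X_0=0$ and $\Phi(x^{t+1/2})\le X_t+\eta M_t$,
$$\sum_{t<T}\big(\Phi(x^{t+1/2})^2-X_{t+1}^2\big)\le\sum_{t<T}\big(2\eta X_tM_t+\eta^2M_t^2\big).$$
By (11), the right side has expectation at most $CT\eta^2V^2/q$. Lemma 3 then gives
$$[b]^2\le CT\varepsilon^2V^2.\tag{12}$$

*Descent.* Put $G^t=\nabla f(\bar x^t)$ and $u^t=\bar m^{t+1}-b^t$, so that $\bar x^{t+1}=\bar x^t-\eta u^t$. By smoothness,
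$$f(\bar x^{t+1})\le f(\bar x^t)-\frac\eta2\Big(\|G^t\|^2+(1-\eta L)\|u^t\|^2-\|u^t-G^t\|^2\Big).$$
Summing over $t$ gives
$$[G]^2+\tfrac34[u]^2\le\frac{2\Delta}\eta+[u-G]^2.\tag{13}$$

Let $\rho^t=\bar m^{t+1}-G^t$, with $\rho^{-1}=-G^0$ and $G^{-1}=G^0$. Then
$$\rho^t=(1-\alpha)\rho^{t-1}+(1-\alpha)(G^{t-1}-G^t)+\alpha\chi^t+\alpha\bar\xi^t,$$
where $\chi^t=\frac1R\sum_i\nabla f_i(x_i^t)-G^t$ satisfies $\|\chi^t\|\le LX_t$.

Unroll this recursion. We bound the second and third terms by Young's convolution inequality, using $\|G^{t-1}-G^t\|\le\eta L\|u^{t-1}\|$ for $t\ge1$. We bound the last term by orthogonality of the noise. This gives
$$[\rho]\le\frac{\|G^0\|}{\sqrt\alpha}+\frac{\eta L}\alpha[u]+L[X]+\sqrt{\frac{T\alpha\sigma^2}R}.$$
Here $\eta L/\alpha=1/4$ and $\|G^0\|^2\le2L\Delta$. Since $u-G=\rho-b$, the bounds (11) and (12) yield
$$[u-G]^2\le\tfrac18[u]^2+C\Big(\frac\Delta\eta+T\frac{\eta^2L^2V^2}{q^2}+T\frac{\alpha\sigma^2}R+T\varepsilon^2V^2\Big).$$
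Substituting into (13), dividing by $T$ and expanding $V^2$ proves (6). ∎

### Proof of Corollary 1

For the upper bound, apply Theorem 2 with $\delta=b=C\gamma/\ln\kappa$. This is at most $\gamma$ once $\kappa\ge e^C$. The resulting network has at most $\kappa$ benign workers, and hence imbalance at most $\kappa$.

For the lower bound, put $x=\delta/\gamma\le1$. A network with imbalance at most $\kappa$ has
$$\varepsilon\le x\log_2(5\kappa)+x\log_2(1/x).$$
This is at most $1/72$ when $x\le c/\log_2(2\kappa)$ and $c$ is small. Theorem 3 then rules out breakdown.

Finally, the slack condition gives $\kappa\le2e^{c/x}$. So $\varepsilon\le c\log_2e+x\log_2(10/x)$, which is at most $1/72$ when $x\le c$ and $c$ is small. ∎

### Proof of Theorem 4

Use the network $\mathcal G(R,\lambda/R)$ from the proof of Theorem 2, with $b=\delta$ and $\lambda=\delta/(10^4R)$. Here $H\ge\log_2(R/3)\ge10$ and $s>\delta$. Define
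$$u=\frac H{4s}(I-\widetilde W)v,\qquad f_i(x)=\frac\mu2x^2-\zeta u_ix,\qquad\mu=\lambda L,\qquad a=\frac{\eta\zeta H}{4s}.$$
We have $\bar u=0$ and $|u_i|\le\frac H{4s}\big(\frac{3s}H+\lambda\big)\le1$, so Assumption 2 holds.

For $x\in\mathbb R^{\mathcal R}$, let $|x|_0$ be the Euclidean norm of $x-\bar x\mathbf 1$. Put $y^t=x^{t+1/2}$ and $d_t=|y^t-av|_0$. Call round $t$ *active* if $d_t\le a/100$. The Byzantine neighbor of worker $i$ sends $y_i^t+a/8$ in active rounds, and $y_i^t$ otherwise.

In an active round, Lemma 4 applies and gives
$$x^{t+1}=\widetilde Wy^t+\frac{\delta a}8\mathbf 1+E^t,\qquad\|E^t\|_\infty\le3\lambda a .$$
In any other round, the main neighbors are neither removed nor clipped, because $s>\delta$. So $x^{t+1}=\widetilde Wy^t+E^t$ with $\|E^t\|_\infty\le2\lambda|y^t|_0$.

Put $D_t=d_t+2a\sqrt R$, which is at least $|y^t|_0+a$. In both cases,
$$|E^t|_0\le3\lambda\sqrt R\,D_t,\qquad|x^{t+1}|_0\le2D_t .$$

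*All late rounds are active.* Define $\hat x^t$ as in the proof of Lemma 1. Since $\eta\zeta u=a(I-\widetilde W)v$, we have, up to a multiple of $\mathbf 1$,
$$y^{t+1}-av=\widetilde W(y^t-av)+E^t-\eta\mu\hat x^{t+1}-(1-\alpha)^{t+2}\eta\zeta u .$$
Using $\eta\mu\le\lambda$, we get
$$d_{t+1}\le(1-\gamma)d_t+3\lambda\sqrt R\,D_t+\lambda|\hat x^{t+1}|_0+o(1).$$
Since $|\hat x^{t+1}|_0\le2\max_{j\le t}D_j$ and $5\lambda\sqrt R\le\gamma/2$, the sequence $d_t$ is bounded. Moreover $\limsup|\hat x^t|_0\le2\limsup D_t$. So $d=\limsup d_t$ satisfies
$$\gamma d\le5\lambda\sqrt R\,(d+2a\sqrt R).$$
This gives $d\le20\lambda Ra/\gamma\le a/500$, so every sufficiently late round is active.

*The average drifts.* For large $t$,
$$\bar m^{t+1}=(1-\alpha)\bar m^t+\alpha\mu\bar x^t,\qquad\bar x^{t+1}=\bar x^t-\eta\bar m^{t+1}+\beta_t,\qquad\frac{\delta a}{10}\le\beta_t\le\delta a .$$
This linear system has determinant $1-\alpha\in[0,1)$ and trace $2-\alpha-\alpha\eta\mu\in(0,2-\alpha)$. Both eigenvalues therefore lie in the open unit disc, and $\bar x^t$ and $\bar m^t$ are bounded.

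Averaging the two recursions over time, and using $f'(x)=\mu x$, gives
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}f'(\bar x^t)\ge\frac{\delta a}{10\eta}=\frac{c_0\,\delta\zeta H}{40\gamma}.$$
The theorem follows from Jensen's inequality and $H\ge\log_2(R/3)$. ∎
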